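\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pmax}{p^{\max}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\UB}{UB}
\DeclareMathOperator{\LB}{LB}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Hidden Convexity in Time Slot Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A company posts one price for each of $n$ capacitated time slots. Its users are spread continuously over preferred times. They weigh the price of a slot against a convex cost of deviating from their preferred time, and they may decline the service. Bilenne and Meunier maximize the revenue in this model by restricting the prices to a grid of step $\delta$, with an error $O(\delta^{1/8})$.

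We ask whether the problem with real prices becomes a convex program when the loads of the slots are taken as variables. We give a necessary and sufficient condition on the cost and the population for this to hold for all slot times. For a quadratic cost, the condition is the two-sided regularity of auction theory, so every log-concave population satisfies it. When it is added to the assumptions of Bilenne and Meunier, feasible prices within $\varepsilon$ of the optimal revenue can be computed in time polynomial in $n$ and $\log(1/\varepsilon)$. Without it the problem is NP-hard, even with no capacity constraints and a monotone density arbitrarily close to uniform. The same change of variables shows that the worst-case error of the grid has order $\sqrt\delta$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

An operator of charging stations can use prices both to earn revenue and to move demand away from crowded hours. Bilenne and Meunier~\cite{BM} model this task as a bilevel program with $n$ time slots and a continuum of users. When only finitely many prices are allowed, they solve it exactly by a longest path computation. For real prices they use a grid of step $\delta$, and obtain an error $O(\delta^{1/8})$ in time $O(n^3\delta^{-3})$. For fixed $n$, a guaranteed accuracy $\varepsilon$ thus takes a time of order $\varepsilon^{-24}$.

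They also observe that the choices of the users solve a semi-discrete transport problem, whose dual variables are prices enforcing the capacities. They doubt that this leads directly to optimal prices~\cite[Remark~1.1]{BM}. It does, however, suggest a change of variables. The company could decide the load of each slot, and let the transport problem return the prices. The capacities would then be upper bounds on the variables, and all the difficulty would lie in the objective. This raises the question studied here: \emph{is the revenue a concave function of the loads?}

Transport theory does not settle it. It shows that the total welfare is concave in the loads, with the prices as its gradient. The revenue is the inner product of this gradient with the loads, so its curvature involves third derivatives of the welfare. Moreover, the users who decline the service lie in up to $n+1$ gaps, which open and close as the loads vary. The question nevertheless has an exact answer.

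\subsection{Problem Formulation}

We use the model of~\cite{BM}, with the total volume of users normalized to one. The preferred times follow an absolutely continuous probability measure $\mu$ whose support is an interval $[a,b]$. Slot $j\in[n]$ has a time $t_j$ and a capacity $\nu_j\geq0$, with $n\geq2$ and $t_1<\dots<t_n$. The function $d\colon\R\to\R$ is strictly convex and minimal at $0$. Under a price profile $p\in\R^n$, slot $j$ has total cost $d(s-t_j)+p_j$ for a user who prefers time $s$. The user takes a slot of least total cost, provided that the \emph{surplus}
\[
U_p(s)=-\min_{j\in[n]}\bigl(d(s-t_j)+p_j\bigr)
\]
is nonnegative. We write $J_j(p)$ for the set of times at which slot $j$ attains this minimum, and $I_j(p)=J_j(p)\cap\{U_p\geq0\}$. The \emph{load} of slot $j$ is $D_j(p)=\mu(I_j(p))$, and the revenue is $R(p)=p\cdot D(p)$. A slot priced at $\pmax=-d(0)$ or more has load zero. For a set $P$ of allowed prices, the company solves
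\begin{equation}\label{U}\tag{U}
\Opt(P)=\max\{R(p)\colon p\in P^n,\ D(p)\leq\nu\}\,.
\end{equation}
Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate.

The loads lie in the simplex $\Sigma=\{m\in\R_+^n\colon |m|\leq1\}$, where $|m|=\sum_jm_j$. Our main object is
\[
\rho(m)=\max\{R(p)\colon p\in\R^n,\ D(p)=m\}\,.
\]
Proposition~\ref{prop:prices} shows that $\rho$ is well defined and continuous on $\Sigma$. Therefore
\begin{equation}\label{C}\tag{C}
\Opt(\R)=\max\{\rho(m)\colon m\in\Sigma,\ m\leq\nu\}\,.
\end{equation}

\subsection{Contributions}

Let $F$ be the distribution function of $\mu$, and $Q\colon[0,1]\to[a,b]$ its continuous increasing inverse. We call $u$ the \emph{rank} of the user who prefers $Q(u)$. Set
\[
\phi_t(u)=d(Q(u)-t)\qquad\text{and}\qquad g_{t,t'}=\phi_t-\phi_{t'}\quad\text{for }t<t'.
\]
Thus $g_{t,t'}(u)$ is the premium that the user of rank $u$ would pay to be served at $t'$ rather than at $t$. We say that the pair $(d,\mu)$ is \emph{regular} if, for all real $t<t'$,
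\begin{align}
u\mapsto(1-u)\,g_{t,t'}(u)&\text{ is concave on the interval }\{u\in(0,1)\colon\phi_t(u)<\phi_t(0)\},\label{R1}\tag{R1}\\
u\mapsto-u\,g_{t,t'}(u)&\text{ is concave on the interval }\{u\in(0,1)\colon\phi_{t'}(u)<\phi_{t'}(1)\}.\label{R2}\tag{R2}
\end{align}
These conditions only involve functions of one variable. Our main result is that they decide the concavity of $\rho$ in any number of variables.

\begin{theorem}\label{thm:concave}
The following are equivalent:
\begin{enumerate}
\item[(i)] the pair $(d,\mu)$ is regular;
\item[(ii)] $\rho$ is concave on $\Sigma$ for every $n$ and all real times $t_1<\dots<t_n$;
\item[(iii)] $\rho$ is concave on $\Sigma$ for $n=3$ and all real times $t_1<t_2<t_3$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:examples}
If $d$ is quadratic and $\mu$ has a continuous positive density $f$ on $(a,b)$, then (ii) holds if and only if
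\[
s\mapsto s-\frac{1-F(s)}{f(s)}\qquad\text{and}\qquad s\mapsto s+\frac{F(s)}{f(s)}
\]
are both nondecreasing. This is the case whenever $f$ is log-concave. Statement (ii) also holds if $\mu$ is uniform and $d$ is of class $C^3$ with $(b-a)|d'''|\leq2d''$.
\end{corollary}

The first case includes uniform, triangular and truncated Gaussian populations. The second allows different penalties for earliness and lateness.

For the algorithm we work under the assumptions of~\cite[Theorem~1.2]{BM}: $d$ is strongly convex with parameter $M$, and the density lies between $\underline\mu>0$ and $\bar\mu$ on $[a,b]$. Arithmetic operations, evaluations of $d$, and evaluations of $\mu$ on intervals have unit cost. Set $L=2/(M\min_j(t_{j+1}-t_j))$. On the smallest interval containing $0$ and all the $s-t_j$ with $s\in[a,b]$, let $V$ be the maximum of $|d|$ and $\Lambda$ a Lipschitz constant of $d$. These parameters are given with the instance.

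\begin{theorem}\label{thm:algo}
Under these assumptions, if $(d,\mu)$ is regular, then a profile $p$ with $D(p)\leq\nu$ and $R(p)\geq\Opt(\R)-\varepsilon$ can be computed in time polynomial in $n$ and in the absolute values of the logarithms of $\varepsilon,V,\Lambda,L,M,\underline\mu,\bar\mu$.
\end{theorem}

Regularity cannot be dropped from this statement. In the quadratic case, log-concavity cannot even be weakened to unimodality.

\begin{theorem}\label{thm:hard}
Fix $\theta>0$. Consider the instances with rational data in which $d$ is quadratic, the times are equally spaced, all capacities equal $1$, and the density is a nondecreasing step function with $\bar\mu/\underline\mu\leq1+\theta$. Deciding whether $\Opt(\R)$ is at least a given rational number is NP-hard on these instances. Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates their value within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.
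\end{theorem}

The grid method therefore remains relevant for irregular instances, and the load variables give its sharp worst-case analysis. Set
\[
\eta=\eta(\delta)=\bar\mu L\delta+2\bar\mu\sqrt{2\delta/M}\,.
\]
The two bounds computed in~\cite{BM} are $\LB(\delta)=\Opt(\delta\Z)$ and
\[
\UB(\delta)=n\bar\mu L\delta\pmax+\max\{(p+\delta)\cdot D(p)\colon p\in(\delta\Z)^n,\ D(p)\leq\nu+\eta\}\,.
\]

\begin{theorem}\label{thm:grid}
Suppose that $d$ is strongly convex with parameter $M$ and that the density is at most $\bar\mu$. Then, for every $\delta>0$,
\[
\Opt(\R)-\LB(\delta)\leq3nV\eta\qquad\text{and}\qquad\UB(\delta)-\LB(\delta)\leq4nV\eta+\delta\,.
\]
Conversely, for every $n$ there are $d$, $\mu$ and times such that, whenever $1/\delta$ is an integer at least $4n^2$, some capacities give $\Opt(\R)-\LB(\delta)\geq nV\eta/3$.
\end{theorem}

The exponent $1/8$ of~\cite{BM} thus becomes $1/2$, which is optimal among bounds that do not depend on the capacities. The constant, which is exponential in $n$ in their proof, becomes polynomial. No lower bound on the density is needed.

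\subsection{Literature Review}

Revenue management models often assume that the revenue is concave in the demand rates; see, e.g.,~\cite{GvR}. This property, or a convex reformulation of the same kind, has been proved for logit and nested logit demand (see~\cite{LH} and its references) and for a class of attraction models~\cite{KLP}. Those proofs use smooth explicit inverses of the demand. For a single product, concavity in the quantity sold is Myerson's regularity condition~\cite{Mye}, as explained by Bulow and Roberts~\cite{BR}. The two functions in Corollary~\ref{cor:examples} are the virtual value and the virtual cost of Myerson and Satterthwaite~\cite{MS}. Vertically differentiated products, studied for instance in~\cite{ANX}, also split a line into intervals, but there the customers who do not buy all lie at one end.

Problem~\eqref{U} can also be read as a screening problem with a type-dependent outside option. Two ingredients of our proof come from that theory, as developed by Maggi and Rodr\'iguez-Clare~\cite{MRC} and Jullien~\cite{Jul}. Our pivot $\gamma$ plays the role of their multiplier for the participation constraints, and our fictitious slots follow the idea of treating the outside option as an item of the menu. Loertscher and Muir~\cite{LM} show that a monopolist on a line, facing linear transport costs, may gain from selling lotteries, which~\eqref{U} does not allow.

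The closest results in spirit concern a continuum of products without capacities. Figalli, Kim and McCann~\cite{FKM} characterize the screening problems that are convex programs in the surplus function, and Buttazzo and Carlier~\cite{BC} use this variable for spatial pricing with a quadratic cost. With finitely many slots, the surplus functions no longer form a convex set, so a different variable is needed.

The transport problem behind $\rho$ is studied, for a quadratic cost, by Cances and Leclerc~\cite{CL}, who stress that its dual is not twice differentiable in dimension one. Lemma~\ref{lem:dual} below is the standard duality argument, as in their Proposition~7. The fact that prices fall when supply grows is classical in assignment markets~\cite{DG}.

Finally, pricing for a unit-demand buyer is NP-hard with independent values~\cite{CDPSY} and with totally ordered values~\cite{CRTT}. In both cases the type of a buyer has many dimensions, whereas in Theorem~\ref{thm:hard} it is one number. Monge structure in the valuations has instead been a source of dynamic programming algorithms~\cite{BM,Gun}. We know of no earlier concavity or hardness result for~\eqref{U}.

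\section{Preliminary Results}\label{sec:prelim}

We first recall the geometry of the users' choices.

\begin{fact}[{\cite[Fact~2.1 and Proposition~2.1]{BM}}]\label{fact:order}
For $t<t'$, the function $g_{t,t'}$ is increasing. For every $p$, the sets $I_j(p)$ and $J_j(p)$ are closed intervals, possibly empty. The $J_j(p)$ cover $\R$, have disjoint interiors, and appear in the order of their indices.
\end{fact}

We abbreviate $\phi_j=\phi_{t_j}$, $g_j=g_{t_j,t_{j+1}}$ and $m_{[j]}=m_1+\dots+m_j$, with $m_{[0]}=0$. The interior of $\Sigma$ is denoted by $\Sigma^\circ$. The phrase ``by symmetry'' refers to the reversal of time, which replaces $d(s)$ by $d(-s)$ and $u$ by $1-u$, and exchanges \eqref{R1} with \eqref{R2}.

\begin{lemma}\label{lem:dual}
For every measurable set $X$, the map $p\mapsto\mu(I_j(p)\cap X)$ is continuous. We have $(p-p')\cdot(D(p)-D(p'))\leq0$ for all $p,p'$. Every $m\in\Sigma^\circ$ equals $D(p)$ for some $p$.
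\end{lemma}

\begin{proof}
Under a given profile, only finitely many users are indifferent between two slots, or between a slot and declining. Dominated convergence gives the first claim. It also shows that the convex function $S(p)=\int\max(0,U_p)\,\mathrm d\mu$ is differentiable with gradient $-D(p)$, whence the second claim. Finally, with $p_j^+$ and $p_j^-$ the positive and negative parts of $p_j$,
\[
S(p)+p\cdot m\geq(1-|m|)\max_jp_j^-+\sum_jm_jp_j^+-V\,.
\]
For $m\in\Sigma^\circ$, the left-hand side is thus coercive, and a minimizer satisfies $D(p)=m$.
\end{proof}

Suppose that $D(p)=m\in\Sigma^\circ$. By Fact~\ref{fact:order}, slot $j$ serves an interval of ranks
\[
[\alpha_j,\beta_j]=[z_j+m_{[j-1]},\,z_j+m_{[j]}]\,,\qquad\text{where }0\leq z_1\leq\dots\leq z_n\leq1-|m|\,.
\]
The choices made at the ends of these intervals give
\begin{equation}\label{eq:ic}
g_j(\beta_j)\leq p_{j+1}-p_j\leq g_j(\alpha_{j+1})\,,\qquad p_j\leq-\phi_j(\alpha_j)\,,\qquad p_j\leq-\phi_j(\beta_j)\,.
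\end{equation}
Say that $j$ and $j+1$ are \emph{linked} if $\beta_j=\alpha_{j+1}$ and the user of this rank has positive surplus. A \emph{block} is a maximal set $\{k,\dots,l\}$ of consecutive linked slots; it may be a single slot. The offsets $z_j$ are constant on each block.

\begin{lemma}\label{lem:block}
Let $\{k,\dots,l\}$ be a block. If $\alpha_k>0$, then $p_k=-\phi_k(\alpha_k)$ and $Q(\alpha_k)<t_k$. If $\beta_l<1$, then $p_l=-\phi_l(\beta_l)$ and $Q(\beta_l)>t_l$.
\end{lemma}

\begin{proof}
Let $\alpha_k>0$. If the surplus at rank $\alpha_k$ were positive, all slightly lower ranks would be served. We would then have $k>1$ and $\beta_{k-1}=\alpha_k$, and $k-1$ would be linked to $k$. So this surplus is zero. If $Q(\alpha_k)\geq t_k$, then $\phi_k$ increases on $[\alpha_k,\beta_k]$ and the surplus at rank $\beta_k$ is negative, which is impossible. The other statement follows by symmetry.
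\end{proof}

We now invert the demand. Let
\[
\phi_j^-(u)=d\bigl(\min(Q(u)-t_j,0)\bigr)\qquad\text{and}\qquad\phi_j^+(u)=d\bigl(\max(Q(u)-t_j,0)\bigr)\,.
\]
The first function is nonincreasing, the second is nondecreasing, and both are at most $\phi_j$. For $m\in\Sigma$ and $0\leq z\leq1-|m|$, set
\begin{align*}
A_j(m,z)&=\min_{k\leq j}\Bigl(-\phi_k^-(z+m_{[k-1]})+\sum_{i=k}^{j-1}g_i(z+m_{[i]})\Bigr)\,,\\
B_j(m,z)&=\min_{l\geq j}\Bigl(-\phi_l^+(z+m_{[l]})-\sum_{i=j}^{l-1}g_i(z+m_{[i]})\Bigr)\,,\\
\pi_j(m)&=\max_{0\leq z\leq1-|m|}\min\bigl(A_j(m,z),B_j(m,z)\bigr)\,.
\end{align*}
Note that $A_j$ is nondecreasing in $z$ and $B_j$ is nonincreasing in $z$.

\begin{proposition}\label{prop:prices}
The map $\pi\colon\Sigma\to\R^n$ is continuous, and for every $m\in\Sigma$:
\begin{enumerate}
\item[(a)] $D(\pi(m))=m$ and $-V\leq\pi_j(m)\leq\pmax\leq V$ for all $j$;
\item[(b)] $\rho(m)=m\cdot\pi(m)$;
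\item[(c)] $\pi(m')\geq\pi(m)$ whenever $0\leq m'\leq m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Writing $z=\lambda(1-|m|)$ expresses $\pi_j$ as the maximum over $\lambda\in[0,1]$ of a continuous function of $(m,\lambda)$. So $\pi$ is continuous.

(a) By continuity we may assume $m\in\Sigma^\circ$. Take $p$ with $D(p)=m$. We show that $p=\pi(m)$. For $i<j$ we have $z_j+m_{[i]}\geq\alpha_{i+1}$, so \eqref{eq:ic} gives $p_{i+1}-p_i\leq g_i(z_j+m_{[i]})$. For $k\leq j$ it gives $p_k\leq-\phi_k^-(\alpha_k)\leq-\phi_k^-(z_j+m_{[k-1]})$. Summing yields $p_j\leq A_j(m,z_j)$. By symmetry $p_j\leq B_j(m,z_j)$, and hence $p_j\leq\pi_j(m)$.

Now let $\{k,\dots,l\}$ be the block of $j$. If $z_j>0$, then $\alpha_k>0$. By Lemma~\ref{lem:block} and \eqref{eq:ic}, the inequalities just summed are equalities for this $k$. Thus $A_j(m,z)\leq p_j$ for all $z\leq z_j$. By symmetry, if $z_j<1-|m|$, then $B_j(m,z)\leq p_j$ for all $z\geq z_j$. Since $|m|<1$, every $z\in[0,1-|m|]$ is covered by one of these statements. Hence $\pi_j(m)=p_j$.

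The term $k=j$ of $A_j$ shows that $\pi_j(m)\leq\pmax$. Since some user declines the service, $p_j\geq-V$.

(b) Let $D(p)=m$ and $0<\lambda<1$. Lemma~\ref{lem:dual} with $p'=\pi(\lambda m)$ gives $p\cdot m\leq\pi(\lambda m)\cdot m$. Letting $\lambda\to1$, we get $R(p)\leq m\cdot\pi(m)$. Equality holds for $p=\pi(m)$.

(c) Fix $j$ and $z\in[0,1-|m|]$, and put $z'=z+m_{[j]}-m'_{[j]}$. Then $0\leq z'\leq1-|m'|$. We have $z'+m'_{[i]}\geq z+m_{[i]}$ for $i\leq j$, and the reverse inequality for $i\geq j$. Hence $A_j(m',z')\geq A_j(m,z)$ and $B_j(m',z')\geq B_j(m,z)$.
\end{proof}

We will also use a local test for concavity.

\begin{fact}\label{fact:local}
Let $\varphi$ be continuous on an open convex set. Suppose that for every point $x$, some affine function equals $\varphi$ at $x$ and is at least $\varphi$ near $x$. Then $\varphi$ is concave.
\end{fact}

\begin{proof}
Restrict $\varphi$ to a segment and subtract its chord. Suppose that the result has a negative minimum, and let $x$ be its last minimizer, which is interior to the segment. The affine majorant at $x$ has a local minimum at $x$, so it is constant. Then all points near $x$ are minimizers, a contradiction.
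\end{proof}

\section{Concavity when \texorpdfstring{$(d,\mu)$}{(d, mu)} Is Regular}\label{sec:concave}

This section proves Theorem~\ref{thm:concave}. The first subsection builds an upper bound on the revenue of a block and derives the theorem from three lemmas. The second subsection proves them.

\subsection{Description of the Bound and Proof of Theorem~\ref{thm:concave}}

Fix $m^*\in\Sigma^\circ$ and a block $\{k,\dots,l\}$ of the profile $p^*=\pi(m^*)$. Let $u^*_{k-1}<\dots<u^*_l$ be the ranks such that slot $j$ of the block serves $[u^*_{j-1},u^*_j]$ under $p^*$. Let $E$ be the set of $i\in\{k-1,\dots,l\}$ with $0<u_i^*<1$. Since $|m^*|<1$, at most one of the indices $k-1$ and $l$ is missing from $E$.

We first replace the option of declining by \emph{fictitious slots}, placed at the ends of the block and priced at $\pmax$. Set $\tau_j=t_j$ for $k\leq j\leq l$. Set $\tau_{k-1}=Q(u^*_{k-1})$ if $k-1\in E$, and $\tau_{l+1}=Q(u^*_l)$ if $l\in E$. These times are increasing by Lemma~\ref{lem:block}, so we can define
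\[
h_i=g_{\tau_i,\tau_{i+1}}\qquad\text{for }i\in E.
\]
A fictitious slot has a nonnegative total cost for every user. Under any profile, a served user therefore likes their own slot at least as much as a fictitious one.

Call \emph{pivot} a number $\gamma\in[u^*_{k-1},u^*_l]$, required to be $0$ if $u^*_{k-1}=0$ and to be $1$ if $u^*_l=1$. Given a pivot, set
\[
\psi_i(u)=(\gamma-u)\,h_i(u)\qquad\text{for }i\in E.
\]

Now let $m\in\Sigma^\circ$ be arbitrary, and let $[\alpha_j,\beta_j]$ be the ranks served by slot $j$ under $\pi(m)$. The intervals with $k\leq j\leq l$ may be separated by gaps. We slide them towards $\gamma$ until the gaps close. Their endpoints become
\[
u_{k-1}(m)=\gamma-\sum_{j=k}^l\operatorname{length}\bigl([\alpha_j,\beta_j]\cap[0,\gamma]\bigr)\,,\qquad u_i(m)=u_{k-1}(m)+m_k+\dots+m_i\,.
\]
These numbers lie in $[0,1]$ and satisfy $u_i(m^*)=u_i^*$. They are continuous in $m$ by Lemma~\ref{lem:dual} and the continuity of $\pi$. The first lemma says that closing the gaps can only overestimate the revenue. It does not use regularity.

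\begin{lemma}\label{lem:packing}
For every pivot and every $m\in\Sigma^\circ$,
\[
\sum_{j=k}^l\bigl(\pi_j(m)-\pmax\bigr)m_j\leq\sum_{i\in E}\psi_i(u_i(m))\,,
\]
with equality when $m=m^*$.
\end{lemma}

The $u_i(m)$ are affine in $m$ up to the common shift $u_{k-1}(m)$. The second lemma chooses the pivot so that this shift has no first-order effect.

\begin{lemma}\label{lem:pivot}
If $(d,\mu)$ is regular, there is a pivot for which every $\psi_i$ is concave near $u_i^*$. If $E$ contains both $k-1$ and $l$, the pivot can be chosen so that, in addition, the right derivatives $\sigma_i$ of the $\psi_i$ at the points $u_i^*$ sum to zero.
\end{lemma}

\begin{lemma}\label{lem:necessary}
If $\rho$ is concave for $n=3$ and all times, then $(d,\mu)$ is regular.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Clearly (ii) implies (iii), and (iii) implies (i) by Lemma~\ref{lem:necessary}. Assume (i), fix $m^*\in\Sigma^\circ$, and consider one of its blocks with the pivot of Lemma~\ref{lem:pivot}. Let $\sigma_i$ be the right derivative of $\psi_i$ at $u_i^*$. For $m$ near $m^*$, each $u_i(m)$ is near $u_i^*$, so Lemma~\ref{lem:packing} gives
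\[
\sum_{j=k}^l\bigl(\pi_j(m)-\pmax\bigr)m_j\leq\sum_{j=k}^l\bigl(p_j^*-\pmax\bigr)m_j^*+\sum_{i\in E}\sigma_i\bigl(u_i(m)-u_i^*\bigr)\,.
\]
The last sum is affine in $m$. Indeed, if $u^*_{k-1}=0$, then $u_{k-1}(m)=0$. If $u^*_l=1$, then $u_{k-1}(m)=1-m_k-\dots-m_l$. In the remaining case, $u_{k-1}(m)$ has coefficient $\sum_i\sigma_i=0$.

Sum these inequalities over the blocks of $m^*$, which partition $[n]$, and add $\pmax|m|$. This gives an affine function that equals $\rho$ at $m^*$ and is at least $\rho$ near $m^*$. By Fact~\ref{fact:local}, $\rho$ is concave on $\Sigma^\circ$, and by continuity on $\Sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
If $d(s)=Ms^2/2+d(0)$, then $g_{t,t'}=M(t'-t)\bigl(Q-(t+t')/2\bigr)$. The interval in \eqref{R1} is $(0,1)$ when $t\geq b$, and the interval in \eqref{R2} is $(0,1)$ when $t'\leq a$. Regularity therefore means that $(u-1)Q(u)$ and $uQ(u)$ are convex. Their derivatives at $u=F(s)$ are the two functions of the statement. If $f$ is log-concave, so are $F$ and $1-F$~\cite{BB}. Then $F/f$ is nondecreasing and $(1-F)/f$ is nonincreasing.

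If $\mu$ is uniform, then $Q'=b-a$ and $g_{t,t'}(u)=\int_t^{t'}d'(Q(u)-\tau)\,\mathrm d\tau$. The assumption on $d$ gives $|g_{t,t'}''|\leq2g_{t,t'}'$. Hence $(\gamma-u)g_{t,t'}(u)$ has a nonpositive second derivative on $(0,1)$ for $\gamma\in\{0,1\}$.
\end{proof}

\begin{remark}
The corollary fails if the preferred times are replaced by points of the plane. Let $\mu$ be uniform on $[0,1]^2$, let $d(s)=(\|s\|^2-5)/2$, and place two slots at $(2,1)$ and $(1,2)$. The origin is the farthest user from both, so everyone is served exactly when $\min(p_1,p_2)\leq0$. The first slot is preferred when $s_1-s_2\geq p_1-p_2$. It follows that $\rho(\frac12,\frac12)=0$, whereas $\rho(\frac18,\frac78)=\rho(\frac78,\frac18)=\frac1{16}$.
\end{remark}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Write $u_i=u_i(m)$. Set $q_j=\pi_j(m)$ for $k\leq j\leq l$, and $q_{k-1}=q_{l+1}=\pmax$. Summation by parts gives
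\begin{equation}\label{eq:parts}
\sum_{j=k}^l(q_j-\pmax)(u_j-u_{j-1})=\sum_{i=k-1}^l(\gamma-u_i)(q_{i+1}-q_i)\,.
\end{equation}
If $i\notin E$, then $u_i=\gamma$ by the definition of a pivot, and the term of index $i$ vanishes. We show that for $i\in E$ this term is at most $\psi_i(u_i)$. This is clear when $u_i=\gamma$.

\smallskip\noindent$\bullet$ \emph{When $u_i<\gamma$.} The slots $k,\dots,l$ serve a volume $\gamma-u_{k-1}$ of ranks below $\gamma$. The slots $k,\dots,i$ account for at most $u_i-u_{k-1}$ of it. So $i<l$, and the slots $i+1,\dots,l$ serve a volume at least $\gamma-u_i$ inside $[\alpha_{i+1},\gamma]$. Hence $\alpha_{i+1}\leq u_i$. The user of rank $\alpha_{i+1}$ likes slot $i+1$ at least as much as the slot with time $\tau_i$ and price $q_i$, whether the latter is real or fictitious. Therefore $q_{i+1}-q_i\leq h_i(\alpha_{i+1})\leq h_i(u_i)$. We multiply by $\gamma-u_i>0$.

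\smallskip\noindent$\bullet$ \emph{When $u_i>\gamma$.} Now $i\geq k$. The slots $k,\dots,i$ serve a volume $u_i-u_{k-1}$, of which at most $\gamma-u_{k-1}$ lies below $\gamma$. So they serve at least $u_i-\gamma$ inside $[\gamma,\beta_i]$, and $\beta_i\geq u_i$. The choice of the user of rank $\beta_i$ gives $q_{i+1}-q_i\geq h_i(\beta_i)\geq h_i(u_i)$. We multiply by $\gamma-u_i<0$.

\smallskip
This proves the inequality. When $m=m^*$, we have
\begin{equation}\label{eq:tight}
q_{i+1}-q_i=h_i(u_i^*)\qquad\text{for all }i\in E.
\end{equation}
For $k\leq i<l$, this follows from \eqref{eq:ic}. For $i=k-1$, Lemma~\ref{lem:block} gives $h_{k-1}(u^*_{k-1})=d(0)-\phi_k(u^*_{k-1})=p_k^*-\pmax$. The case $i=l$ is symmetric. Equality now follows from \eqref{eq:parts}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
Suppose that $u^*_{k-1}>0$. We claim that $\phi_{\tau_i}(u_i^*)<\phi_{\tau_i}(0)$ for every $i\in E$. For $i=k-1$, this reads $d(0)<d(a-\tau_{k-1})$, which is true. Let $i\geq k$. The user of rank $u^*_{k-1}$ has surplus zero, and the user of rank $u_i^*$ accepts slot $i$, so
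\[
\phi_i(u^*_{k-1})+p_i^*\geq0\geq\phi_i(u_i^*)+p_i^*\,.
\]
Since $0<u^*_{k-1}<u_i^*$, the strict convexity of $d$ gives $\phi_i(0)>\phi_i(u^*_{k-1})\geq\phi_i(u_i^*)$, as claimed. By \eqref{R1}, each function $(1-u)h_i(u)$ is then concave near $u_i^*$. By symmetry, if $u_l^*<1$, each function $-uh_i(u)$ is concave near $u_i^*$.

If $u_l^*=1$, then $u^*_{k-1}>0$ and $\gamma=1$, and we are done. The case $u^*_{k-1}=0$ is symmetric. In the remaining case both statements apply, and
\[
\psi_i(u)=\gamma\,(1-u)h_i(u)+(1-\gamma)\bigl(-uh_i(u)\bigr)
\]
is concave near $u_i^*$ for every pivot. Moreover, near $u_i^*$ the increasing function $h_i$ is the difference of the concave functions $(1-u)h_i$ and $-uh_i$. It thus has a finite right derivative $c_i\geq0$ at $u_i^*$. Summing \eqref{eq:tight} gives $\sum_{i\in E}h_i(u_i^*)=0$, and therefore
\[
\sum_{i\in E}\sigma_i=\sum_{i\in E}c_i(\gamma-u_i^*)\,.
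\]
The right-hand side is nonpositive at $\gamma=u^*_{k-1}$ and nonnegative at $\gamma=u^*_l$. It vanishes at some pivot.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:necessary}]
By symmetry it suffices to prove \eqref{R1}. Let $t<t'$, and let $u^*\in(0,1)$ satisfy $\phi_t(u^*)<\phi_t(0)$. Take $t_1=t$, $t_2=t'$ and $t_3>\max(t',b)$. For $0<u<w<1$, consider the prices
\[
p_1=-\phi_1(0)\,,\qquad p_2=p_1+g_1(u)\,,\qquad p_3=p_2+g_2(w)\,.
\]
The three slots have least total cost on the ranks $[0,u]$, $[u,w]$ and $[w,1]$ respectively. The surpluses at ranks $0$, $u$ and $w$ are
\[
0\,,\qquad\phi_1(0)-\phi_1(u)\,,\qquad\phi_1(0)-\phi_1(u)+\phi_2(u)-\phi_2(w)\,.
\]
We can fix $w>u^*$ so close to $u^*$ that the last two are positive for all $u$ near $u^*$. The function $U_p$ is concave on $[a,Q(u)]$ and on $[Q(u),Q(w)]$. It increases on $[Q(w),b]$ because $t_3>b$. Hence everyone is served, and $D(p)=(u,w-u,1-w)$.

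By \eqref{eq:ic}, every profile with these loads has the same price differences as $p$, and its first price is at most $p_1$. Therefore
\[
\rho(u,w-u,1-w)=-\phi_1(0)+(1-u)g_{t,t'}(u)+(1-w)g_2(w)\,.
\]
So $(1-u)g_{t,t'}(u)$ is concave near $u^*$. As $u^*$ is an arbitrary point of the interval in \eqref{R1}, that condition holds.
\end{proof}

\section{Algorithms when \texorpdfstring{$P$ Is $\R$}{P Is R}}\label{sec:algo}

This section proves Theorems~\ref{thm:algo} and~\ref{thm:grid}. Throughout, $d$ is strongly convex with parameter $M$ and the density is at most $\bar\mu$.

\subsection{Proofs of Theorems~\ref{thm:algo} and~\ref{thm:grid}}

Both proofs must turn loads into prices that are known only up to $\delta$ and yet respect the capacities exactly. We do this by first removing a small volume from every slot.

\begin{lemma}\label{lem:round}
Let $m\in\Sigma$ satisfy $m\leq\nu+\eta$, and set $m'_j=\max(0,m_j-2\eta)$. Let $q_j=\pi_j(m')$ if $m'_j>0$, and $q_j=\pmax$ otherwise. Then every profile $p$ with $q\leq p\leq q+\delta$ satisfies $D(p)\leq\nu$ and $R(p)\geq\rho(m)-3nV\eta$.
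\end{lemma}

\begin{lemma}\label{lem:eval}
Suppose also that the density is at least $\underline\mu$, and let $\Gamma=2n\Lambda/\underline\mu$. For the $\ell^1$ norm, each $\pi_j$ is $\Gamma$-Lipschitz and $\rho$ is $(V+\Gamma)$-Lipschitz. Both can be evaluated within $\xi>0$ in time polynomial in $n$ and $\log(2+\Gamma/\xi)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Let $m$ maximize $\rho$ over the points of $\Sigma$ below $\nu+\eta$. Then
\[
\Opt(\R)\leq\rho(m)\qquad\text{and}\qquad\UB(\delta)\leq nV\eta+\rho(m)+\delta\,.
\]
Rounding the profile $q$ of Lemma~\ref{lem:round} up to $(\delta\Z)^n$ gives $\LB(\delta)\geq\rho(m)-3nV\eta$. Both upper estimates follow.

For the converse, take $\mu$ uniform on $[0,1]$, $d(s)=s^2-1$, $t_j=(j-\frac12)/n$ and $\nu_j=\sqrt\delta$. Then $V=1$ and $\eta=n\delta+2\sqrt\delta\leq\frac52\sqrt\delta$. Suppose that the least price of a grid profile, say $p_j$, is below $1$. Then $p_j\leq1-\delta$. As $\sqrt\delta\leq1/(2n)$, slot $j$ attracts all of $[t_j-\sqrt\delta,t_j+\sqrt\delta]$ and exceeds its capacity. So all prices of a feasible grid profile are at least $1$, and $\LB(\delta)=0$. On the other hand, the common price $1-\delta/4$ fills every slot exactly. It earns $n\sqrt\delta(1-\delta/4)\geq nV\eta/3$.
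\end{proof}

For Theorem~\ref{thm:algo}, we use the following form of the ellipsoid method~\cite[Section~4.3]{GLS}. Let $H$ be a compact convex set that contains a known ball of radius $r$ and lies in a known ball of radius $r'$. Suppose that, given a point and a tolerance, an oracle correctly asserts either that the point is within this tolerance of $H$, or that it is within this tolerance of the complement of $H$. Then one can find a point within $\xi$ of $H$ whose last coordinate is at least the maximum of that coordinate over $H$, minus $\xi$. The running time, and the number of digits in the queries, are polynomial in the dimension and in the encoding lengths of $\xi$ and of the two balls.

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Starting from $\delta=1$, halve $\delta$ until $\eta\leq\min(1/n,\varepsilon/(6nV))$. Choose dyadic numbers $\nu'_j$ with $O(\log(1/\eta))$ digits such that $\eta/2\leq\nu'_j-\min(\nu_j,1)\leq\eta$. Let $K=\{m\in\Sigma\colon m\leq\nu'\}$. By \eqref{C}, $\max_K\rho\geq\Opt(\R)$. By Theorem~\ref{thm:concave}, the set
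\[
H=\{(m,y)\colon m\in K,\ -\lceil V\rceil-1\leq y\leq\rho(m)\}
\]
is convex. Since $|\rho|\leq V$, it contains $[0,\eta/2]^n\times[-\lceil V\rceil-1,-\lceil V\rceil]$ and lies in the ball of radius $\lceil V\rceil+2$ around the origin. Membership in $K$ can be tested exactly, so Lemma~\ref{lem:eval} provides the oracle.

The ellipsoid method returns a point $(\hat m,\hat y)$ within $\xi$ of some $(m^0,y^0)\in H$, and $\rho(m^0)\geq y^0\geq\Opt(\R)-2\xi$. Clip each $\hat m_j$ to $[0,\nu'_j]$, and divide the result by its sum if that sum exceeds $1$. This gives $m\in K$ with $\|m-m^0\|_1\leq2n\xi$. If $\xi$ is chosen with $2\xi+2n\xi(V+\Gamma)\leq\varepsilon/2$, then $\rho(m)\geq\Opt(\R)-\varepsilon/2$.

Finally, compute the profile $q$ of Lemma~\ref{lem:round} within $\delta/2$ in each coordinate, and add $\delta/2$. The result is feasible and earns at least $\rho(m)-3nV\eta\geq\Opt(\R)-\varepsilon$.
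\end{proof}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The profile $q$ is obtained from $\pi(m')$ by raising prices of slots with load zero, so $D(q)=m'$. We use two estimates from~\cite[Lemmas~4.3 and~4.4]{BM}, which involve only $d$ and the times. When $q\leq p\leq q+\delta$, each of the sets $J_j(p)\setminus J_j(q)$ and $J_j(q)\setminus J_j(p)$ has length at most $L\delta$. Also, the sets $\{s\colon d(s-t_j)+p_j\leq0\}$ and $\{s\colon d(s-t_j)+q_j\leq0\}$ differ by a length at most $2\sqrt{2\delta/M}$. Consequently $|D_j(p)-m'_j|\leq\eta$ for all $j$.

If $m'_j>0$, then $D_j(p)\leq m_j-\eta\leq\nu_j$. Otherwise $p_j\geq\pmax$ and $D_j(p)=0$. So $p$ is feasible. By Proposition~\ref{prop:prices},
\[
R(p)\geq q\cdot D(p)\geq\pi(m')\cdot m'-nV\eta\geq\pi(m)\cdot m'-nV\eta\geq\rho(m)-3nV\eta\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
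The function $Q$ is $(1/\underline\mu)$-Lipschitz, so the $\phi_i$ and $\phi_i^\pm$ are $(\Lambda/\underline\mu)$-Lipschitz. Each expression in the minima defining $A_j$ and $B_j$ involves fewer than $2n$ of them. For fixed $\lambda\in[0,1]$, the argument $\lambda(1-|m|)+m_{[i]}$ is $1$-Lipschitz in $m$. This gives the constant $\Gamma$ for $\pi_j$, and then $V+\Gamma$ for $\rho(m)=m\cdot\pi(m)$.

We evaluate $Q$ by bisection on $F$, starting from an interval of length $b-a\leq1/\underline\mu$. This yields $A_j$ and $B_j$ within $\xi/3$. We then bisect on $z$, keeping an interval that contains a maximizer of $\min(A_j,B_j)$. By monotonicity, $\pi_j(m)$ lies between $A_j(m,z)$ and $B_j(m,z)$ for every $z$. If their computed values at the midpoint differ by at most $2\xi/3$, either value is within $\xi$ of $\pi_j(m)$, and we stop. Otherwise the sign of $A_j-B_j$ is known. We keep the right half if it is negative, and the left half if it is positive. Both functions are $\Gamma$-Lipschitz in $z$. Once the interval is shorter than $\xi/(3\Gamma)$, we can therefore return the computed value of $\min(A_j,B_j)$ at its midpoint.
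\end{proof}

\section{Hardness when \texorpdfstring{$(d,\mu)$}{(d, mu)} Is Not Regular}\label{sec:hard}

We prove Theorem~\ref{thm:hard} by a reduction from \textsc{Partition}, which is NP-complete~\cite{GJ}. Given positive integers $w_1,\dots,w_N$ with sum $W$, this problem asks whether some of them sum to $W/2$.

In our instance it is optimal to serve everyone. The boundary between slots $j$ and $j+1$ has exactly two best positions, at a distance proportional to $w_j$. The company also wants to leave no surplus to the first and the last user. This imposes one linear equation on the boundaries, which encodes the partition.

\subsection{Description of the Reduction and Proof of Theorem~\ref{thm:hard}}

We may assume $\theta\leq1$. Fix a positive integer $T$ with $e^{2/T}\leq1+\theta$. Take $n=N+1$ slots at the times $t_j=T+j-\frac12$, and let $\bar t_j=T+j$ for $j\in[N]$. Take $d(s)=s^2/2-v$, with $v$ chosen below, so that
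\[
d(s-t_j)-d(s-t_{j+1})=s-\bar t_j\,.
\]
Set $y_0=0$, $r_0=1$, and for $j\in[N]$,
\[
y_j=\frac{w_1+\dots+w_j}{W}\,,\qquad r_j=r_{j-1}\,\frac{\bar t_j-y_{j-1}}{\bar t_j-y_j}\,,\qquad x_j^-=\frac{\bar t_j+y_{j-1}}2\,,\qquad x_j^+=\frac{\bar t_j+y_j}2\,.
\]
Then $x_j^+-x_j^-=w_j/(2W)$. Since $\bar t_j-y_j\geq T$, we have $1=r_0<\dots<r_N\leq e^{1/T}$. The function
\[
G(x)=\max_{0\leq i\leq N}r_i^2(x-y_i)
\]
is thus convex and piecewise linear, with slopes in $[1,1+\theta]$. It satisfies $G(x)\geq x$, with equality for $x\leq0$. Finally, set
\[
X=\sum_{j=1}^N(\bar t_j-x_j^-)-\frac14\,,\qquad a=t_1-2t_n+\frac{X}{4t_n}\,,\qquad b=3t_n+\frac X{4t_n}\,,\qquad v=3(b-a)^2\,.
\]
We have $0<X\leq t_n^2$, and a direct computation gives
\begin{equation}\label{eq:ends}
a\leq-1\,,\qquad G(b)\geq1\,,\qquad t_1-a>t_n\,,\qquad d(b-t_n)-d(a-t_1)=X\,.
\end{equation}
Let $\mu$ have density $G'$ on $[a,b]$, and let every capacity equal $\mu(\R)$. We leave $\mu$ unnormalized, since normalizing it divides all revenues by the same rational number. All the data, including the breakpoints of $G$, are rational and computable in polynomial time.

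Call a profile \emph{covering} if $U_p\geq0$ on $[a,b]$. By Fact~\ref{fact:order}, every profile $p$ has \emph{boundaries} $a=x_0\leq x_1\leq\dots\leq x_n=b$ such that $[x_{j-1},x_j]\subseteq J_j(p)$ whenever $x_{j-1}<x_j$. Set
\[
H_j(x)=G(x)(\bar t_j-x)\,,\qquad H_j^*=\tfrac14r_j^2(\bar t_j-y_j)^2\,,\qquad C=-|a|\,d(a-t_1)-G(b)\,d(b-t_n)\,.
\]

\begin{lemma}\label{lem:cover}
For every profile, some covering profile earns at least as much.
\end{lemma}

\begin{lemma}\label{lem:identity}
Every profile $p$ satisfies
\begin{equation}\label{eq:balance}
U_p(a)-U_p(b)=\sum_{j=1}^N(x_j-x_j^-)-\frac14\,.
\end{equation}
If $p$ is covering, then
\begin{equation}\label{eq:revenue}
R(p)=C+\sum_{j=1}^NH_j(x_j)-|a|\,U_p(a)-G(b)\,U_p(b)\,.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:twopeaks}
We have $H_j(x_j^-)=H_j(x_j^+)=H_j^*$. One can compute in polynomial time a rational $\kappa>0$ such that, for all $j\in[N]$ and $x\in\R$,
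\[
H_j(x)\leq H_j^*-\min\bigl(\kappa,(x-x_j^-)^2,(x-x_j^+)^2\bigr)\,.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $R^*=C+\sum_jH_j^*$ and $\varepsilon_0=\min(\kappa/2,(16NW)^{-2})$. We show that $\Opt(\R)\geq R^*$ if a partition exists, and that $\Opt(\R)<R^*-\varepsilon_0$ otherwise. Both claims of the theorem follow, because $\log(1/\varepsilon_0)$ is polynomial in the input size.

Suppose that $\sum_{j\in Y}w_j=W/2$ for some $Y\subseteq[N]$. Put $x_j=x_j^+$ for $j\in Y$ and $x_j=x_j^-$ otherwise, so that $0<x_1<\dots<x_N<t_n$. Define $p_1=-d(a-t_1)$ and $p_{j+1}=p_j+x_j-\bar t_j$. This profile has the $x_j$ as its boundaries, and $U_p(a)=0$. By \eqref{eq:balance}, $U_p(b)=0$. Since $x_j<\bar t_j$, the prices decrease with $j$, and \eqref{eq:ends} gives
\[
U_p(x_j)\geq d(a-t_1)-d(x_j-t_j)\geq\tfrac12\bigl((t_1-a)^2-t_n^2\bigr)>0\qquad\text{for }j\in[N].
\]
As $U_p$ is concave between consecutive boundaries, $p$ is covering. By \eqref{eq:revenue}, $R(p)=R^*$.

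Conversely, suppose that $\Opt(\R)\geq R^*-\varepsilon_0$. By Lemma~\ref{lem:cover}, some covering profile $p$ earns at least this amount. By \eqref{eq:revenue}, the nonnegative numbers $H_j^*-H_j(x_j)$, $|a|U_p(a)$ and $G(b)U_p(b)$ sum to at most $\varepsilon_0$. Hence $|U_p(a)-U_p(b)|\leq\varepsilon_0$. By Lemma~\ref{lem:twopeaks}, each $x_j$ is within $\sqrt{\varepsilon_0}$ of $x_j^-$ or of $x_j^+$. Let $Y$ be the set of indices for which the latter holds. Then \eqref{eq:balance} gives
\[
\Bigl|\frac1{2W}\sum_{j\in Y}w_j-\frac14\Bigr|\leq\varepsilon_0+N\sqrt{\varepsilon_0}\leq\frac1{8W}\,.
\]
The integer $2\sum_{j\in Y}w_j-W$ has absolute value at most $\frac12$, so it is zero.
\end{proof}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\ell=b-a$, and suppose that $\zeta=-\min_{[a,b]}U_p$ is positive. The profile $p'=p-\zeta$ is covering, and it leaves some user with surplus zero. All the $t_j$ lie in $[a,b]$, so $p'_j\geq v-\ell^2/2=\frac52\ell^2$ for every $j$.

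If nobody is served under $p$, then $R(p)=0\leq R(p')$. Otherwise, $U_p$ takes both values $0$ and $-\zeta$ on $[a,b]$, where it is $\ell$-Lipschitz. So the users who decline under $p$ have volume at least $\zeta/\ell$. Under $p'$ they pay at least $\frac52\ell\zeta$ in total. The other users keep their slots and pay $\zeta$ less, which costs at most $\zeta\mu(\R)\leq2\ell\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Define $q_1=-U_p(a)-d(a-t_1)$ and $q_{j+1}=q_j+x_j-\bar t_j$. We check by induction on $j$ that $U_p(s)=-d(s-t_j)-q_j$ on $[x_{j-1},x_j]$. At $s=x_{j-1}$, this follows from the definition of $q_j$ and, if $j>1$, from the induction hypothesis. If $x_{j-1}<x_j$, the equality at $x_{j-1}$ forces $q_j=p_j$, and it then holds on the whole interval.

In particular $q_n=-U_p(b)-d(b-t_n)$. With \eqref{eq:ends}, this gives
\[
\sum_{j=1}^N(\bar t_j-x_j)=q_1-q_n=U_p(b)-U_p(a)+X\,,
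\]
which is \eqref{eq:balance}. If $p$ is covering, then
\[
R(p)=\sum_{j=1}^nq_j\bigl(G(x_j)-G(x_{j-1})\bigr)=q_nG(b)-q_1G(a)+\sum_{j=1}^NG(x_j)(\bar t_j-x_j)\,.
\]
Since $G(a)=-|a|$, this is \eqref{eq:revenue}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twopeaks}]
For $x\geq\bar t_j$ we have $H_j(x)\leq0$. For $x\leq\bar t_j$,
\[
H_j(x)=\max_{0\leq i\leq N}\Bigl(H_{ij}-r_i^2\bigl(x-\tfrac12(\bar t_j+y_i)\bigr)^2\Bigr)\,,\qquad\text{where }H_{ij}=\tfrac14r_i^2(\bar t_j-y_i)^2\,.
\]
For $i\in[N]$, the definition of $r_i$ gives
\[
r_i(\bar t_j-y_i)-r_{i-1}(\bar t_j-y_{i-1})=(r_i-r_{i-1})(j-i)\,.
\]
The numbers $r_i(\bar t_j-y_i)$ are positive, so $H_{ij}$ is maximal exactly for $i\in\{j-1,j\}$, with value $H_j^*$. The two corresponding parabolas peak at $x_j^-$ and $x_j^+$. Since $r_i\geq1$, the lemma holds with $\kappa$ the least of the numbers $H_j^*$ and $H_j^*-H_{ij}$, over $j\in[N]$ and $i\notin\{j-1,j\}$.
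\end{proof}

\section{Conclusion}

In the load variables, time slot pricing is a convex program for all slot times exactly when the cost and the population form a regular pair. Optimal prices are then the transport prices of loads found by concave maximization. The program stays convex under further convex constraints on the loads, or with a convex supply cost. For example, if every service occupies $r$ consecutive slots, the capacity constraints bound the sums of $r$ consecutive loads and remain linear.

Two questions are left open. Our algorithm relies on the ellipsoid method, and the block structure may allow a simpler and faster one. Also, our hard instances use a density with as many steps as there are slots. We do not know whether a running time polynomial in $n$ and $\log(1/\varepsilon)$ is possible for a quadratic cost when the density has a bounded number of log-concave pieces, as with one morning peak and one evening peak.

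\end{document}
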